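# Optimal Cost in Adaptive Experiments: A Short Proof via Posterior Odds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin and Russo (2023) state a Lai–Robbins-type formula for the smallest asymptotic cost of a bandit experiment followed by deployment, and state that top-two Thompson sampling attains it when its exploitation rate is tuned to the instance. This paper gives a short, self-contained proof of both results. The setting is a one-dimensional exponential family with a unique best arm, positive sampling costs, and deployment costs that vanish exactly at the best arm. The standard analysis of top-two sampling first shows that every arm is explored at a polynomial rate. We replace that step by an elementary bound on expected posterior odds. The argument allows suboptimal arms to have equal means. It applies to every proper, atomless product prior with full support, and to the flat prior for Gaussian arms.

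**Keywords:** multi-armed bandits, regret minimization, best-arm identification, Thompson sampling

## 1. Introduction

Two sharp asymptotic theories describe bandit experiments. Lai and Robbins (1985) determined the least possible growth of cumulative regret, and Garivier and Kaufmann (2016) determined the fewest samples needed to identify the best arm. Qin and Russo (2023, 2024) connected the two through a model that charges for both experimentation and deployment. Our aim is to simplify the proof of their main results.

The model has $K\ge2$ arms and $T$ individuals. Arm $i$ yields independent observations with density $f_{\theta_i}$ relative to a base measure, where
$$f_u(y)=\exp\{\eta(u)y-b(\eta(u))\}.$$
The mean $u$ ranges over an open interval $\mathcal M$. The function $b$ is smooth with $b''>0$, and $\eta=(b')^{-1}$. Let $\Theta$ consist of the vectors $\boldsymbol\theta\in\mathcal M^K$ with a unique best arm $I^*$.

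An algorithm pulls arms $I_0,\dots,I_{\tau-1}$, stops at a time $\tau\le T$, and gives one arm $\hat I_\tau$ to everyone who remains. It pays
$$\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\triangleq\mathbb E_{\boldsymbol\theta}\Big[\sum_{t<\tau}C_{I_t}(\boldsymbol\theta)+(T-\tau)\Delta_{\hat I_\tau}(\boldsymbol\theta)\Big].$$
The two assumptions of Qin and Russo (2023) are in force throughout.

**Assumption 1** *$C_i(\boldsymbol\theta)>0$ for all arms $i$ and all $\boldsymbol\theta\in\Theta$.*

**Assumption 2** *For all $\boldsymbol\theta\in\Theta$, $\Delta_{I^*}(\boldsymbol\theta)=0$, while $\Delta_j(\boldsymbol\theta)>0$ if $j\ne I^*$.*

For example, $\Delta_i=\theta_{I^*}-\theta_i$ and $C_i=c+\Delta_i$ give total regret plus a charge $c>0$ for each round of experimentation.

## 2. Contributions and presentation of the main results

Qin and Russo (2023) present their two theorems informally, so we supply precise definitions. Whenever an instance is fixed, we label its best arm $1$, write $d_i(u)\triangleq\mathrm{KL}(\theta_i,u)$, and omit $\boldsymbol\theta$ from the costs.

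**The optimal cost.** An algorithm is *uniformly good* if its cost is $o(T^a)$ for every $a>0$ and every instance in $\Theta$. Define
$$\mathrm{NCost}_{\boldsymbol\theta}(\mathtt{Alg})\triangleq\limsup_{T\to\infty}\frac{\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})}{\log T},$$
and let $\mathrm{NC}^*_{\boldsymbol\theta}$ be its infimum over uniformly good algorithms.

The evidence that an allocation $\boldsymbol x\in[0,\infty)^K$ provides against arm $j\neq1$ is
$$D_j(\boldsymbol x)\triangleq\min_{u\in[\theta_j,\theta_1]}\{x_1d_1(u)+x_jd_j(u)\}.\tag{1}$$
Call a probability vector $\boldsymbol p$ *balanced* if its entries are positive and $D_2(\boldsymbol p)=\dots=D_K(\boldsymbol p)$. Lemma 1 shows that for each $\beta\in(0,1)$ there is exactly one balanced vector $\boldsymbol p^\beta$ with first entry $\beta$. It also shows that exactly one balanced vector, denoted $\boldsymbol p^*$, solves
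$$\sum_{j\ne1}C_j\frac{d_1(\bar\theta_{1,j})}{d_j(\bar\theta_{1,j})}=C_1,\qquad\text{where}\quad\bar\theta_{1,j}\triangleq\frac{p_1\theta_1+p_j\theta_j}{p_1+p_j}\in(\theta_j,\theta_1).\tag{2}$$

**Theorem 1** *Under Assumptions 1 and 2, for every $\boldsymbol\theta\in\Theta$,*
$$\mathrm{NC}^*_{\boldsymbol\theta}=\sum_{j\ne1}\frac{C_j(\boldsymbol\theta)}{\mathrm{KL}(\theta_j,\bar\theta_{1,j})},$$
*with $\bar\theta_{1,j}$ evaluated at $\boldsymbol p^*$. Every uniformly good algorithm has $\liminf_T\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})/\log T\ge\mathrm{NC}^*_{\boldsymbol\theta}$. If the functions $C_i$ are also continuous on $\Theta$, a single algorithm attains $\mathrm{NC}^*_{\boldsymbol\theta}$ at every instance.*

**Optimality of top-two Thompson sampling.** Let $N_{t,i}$ count the pulls of arm $i$ before round $t$, and let $L_{t,i}(u)$ be the likelihood of those observations. The generalized likelihood ratio (GLR) rule uses, for $T\ge3$,
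$$Z_{t,i,j}\triangleq\log\frac{\sup_{u,v}L_{t,i}(u)L_{t,j}(v)}{\sup_{u\le v}L_{t,i}(u)L_{t,j}(v)},\qquad\gamma(t,T)\triangleq\log(t^4\,T\log T).$$
It stops at the first $t\in[1,T)$ at which some arm $i$ has $\min_{j\ne i}Z_{t,i,j}>\gamma(t,T)$, and deploys that arm. If there is no such time, $\tau=T$. Other thresholds work as well (Remark 1).

This is the plug-in recommendation, because $Z_{t,i,j}>0$ requires that both arms have been pulled and that $i$ has the larger sample mean. Otherwise any pair $u>v$ can be replaced by $(u,u)$ or $(v,v)$ without lowering the likelihood.

Let $\Pi_t$ be the posterior law of the mean vector $\boldsymbol\vartheta$, and let $\alpha_{t,i}$ be the posterior probability that arm $i$ is best. Top-two Thompson sampling (TTTS; Russo, 2020) draws a *leader* from $\boldsymbol\alpha_t$ and pulls it with probability $\beta$. Otherwise it pulls a *challenger*, drawn from $\boldsymbol\alpha_t$ conditioned to differ from the leader. We allow any of the following priors:

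- **(P1)** a product $\pi_1\otimes\dots\otimes\pi_K$ of atomless probability measures with full support on $\mathcal M$;
- **(P2)** a prior whose density relative to such a product is bounded above and away from zero;
- **(P3)** for Gaussian arms with common known variance and $\mathcal M=\mathbb R$, the flat prior, after one initial pull of each arm.

**Theorem 2** *Under Assumptions 1 and 2, run TTTS with the GLR rule and a prior of type (P1), (P2) or (P3). For every $\beta\in(0,1)$ this algorithm is uniformly good. If sampling is continued indefinitely, then $\boldsymbol N_t/t\to\boldsymbol p^\beta$ almost surely at every $\boldsymbol\theta\in\Theta$. With $\beta=p_1^*(\boldsymbol\theta)$,*
$$\mathrm{NCost}_{\boldsymbol\theta}(\mathtt{TTTS})=\mathrm{NC}^*_{\boldsymbol\theta}.$$

The costs enter this algorithm only through $\beta$, which is the universality identified by Qin and Russo. We do not study the tuning-free variant of TTTS in their 2024 paper.

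**What is simpler.** Qin and Russo (2024) obtain the optimal constant by identifying the unique equilibrium of a two-player game. Here a single linear identity, (3) below, matches the lower and upper bounds. The formula is then attained by sampling from a fixed distribution, without estimation or tracking.

The larger saving is in Theorem 2. Their treatment of TTTS builds on Qin et al. (2017) and Shang et al. (2020), whose method was generalized by Jourdan et al. (2022). That method first proves *sufficient exploration*: $\min_iN_{t,i}\ge\sqrt{t/K}$ after a random time of finite mean. It then deduces convergence of the sample means, and finally convergence of the allocation. The first step is delicate, and it is the reason those analyses assume pairwise distinct means.

Our proof of Theorem 2 needs neither sufficient exploration nor convergence of the sample means. Lemmas 4 and 5 show directly that the leader is rarely wrong. All likelihood estimates have errors small relative to $t$, however rarely an arm has been pulled.

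The closest approach is that of Jourdan and Degenne (2023), who view the leader as a regret minimizer. For Gaussian arms and an upper-confidence-bound leader they allow equal means, but lose a factor of two in that case. Nguyen and Dam (2026) obtain the sharp expected stopping time with equal means for a different Bernoulli top-two rule, by adding forced exploration.

**Borrowed ideas.** The optimality conditions are those of Qin and Russo (2024), and the weights in (3) are, up to scale, the adversary's equilibrium strategy in their game. Kanarios et al. (2024) treat a related problem with sampling costs. Lemma 1 uses the parametrization of Garivier and Kaufmann (2016). The comparison through odds in Lemma 5 comes from the regret analysis of Agrawal and Goyal (2013). Lemma 6 and the over-allocation argument in Proposition 2 adapt almost-sure arguments of Russo (2020). The passage from integrable convergence to expected stopping times follows Qin et al. (2017).

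Apart from textbook facts, the only result used without proof is the standard change-of-measure inequality (4).

## 3. The constant and the lower bound

Each $D_j$ is a minimum of linear functions with bounded nonnegative coefficients. It is therefore nondecreasing, Lipschitz and positively homogeneous. Since $d_i'(u)=\eta'(u)(u-\theta_i)$, the minimizer in (1) is the weighted mean of $\theta_1$ and $\theta_j$. When $x_1>0$ this minimizer differs from $\theta_j$, so $D_j$ is strictly increasing in $x_j$.

**Lemma 1** *The vectors $\boldsymbol p^\beta$ and $\boldsymbol p^*$ exist and are unique. If the $C_i$ are continuous, then $\boldsymbol p^*$ is continuous on $\Theta$.*

**Proof.** The function $g_j(x)\triangleq\min_u\{d_1(u)+xd_j(u)\}$ is continuous and strictly increasing, with $g_j(0)=0$. Its minimizer $u$ satisfies $d_1(u)\le g_j(x)\le d_1(\theta_j)$ and tends to $\theta_j$ as $x\to\infty$. Hence $g_j(x)\to d_1(\theta_j)$. The balanced vectors are thus exactly the normalizations of
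$$\big(1,g_2^{-1}(v),\dots,g_K^{-1}(v)\big),\qquad0<v<\min_{j\ne1}d_1(\theta_j).$$

As $v$ crosses this interval, every $g_j^{-1}(v)$ increases from $0$, and at least one tends to infinity. So $p_1$ decreases from $1$ to $0$. Every $\bar\theta_{1,j}$ decreases from $\theta_1$, and at least one tends to $\theta_j$, so the left side of (2) increases from $0$ to $\infty$. All these changes are continuous and strictly monotone, which gives existence and uniqueness.

The root of an equation that is jointly continuous, and strictly monotone in its unknown, depends continuously on the parameters. Applying this first to $g_j(x)=v$ and then to (2) proves the last claim. ∎

Let $q_j\triangleq C_j/d_j(\bar\theta_{1,j})$, so that $\kappa\triangleq\sum_{j\ne1}q_j$ is the constant in Theorem 1. Form $\boldsymbol\lambda^j$ from $\boldsymbol\theta$ by moving coordinates $1$ and $j$ to $\bar\theta_{1,j}$. Then
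$$\sum_{j\ne1}q_j\,d_i(\lambda^j_i)=C_i\qquad\text{for every arm }i.\tag{3}$$
For $i=1$ this is (2), and for $i\ne1$ it is the definition of $q_i$.

**Proof of the lower bound in Theorem 1.** Fix a uniformly good algorithm. For any instance $\boldsymbol\lambda$ and any event $E$ determined by time $\tau$, the chain rule and data processing for relative entropy give
$$\sum_i\mathbb E_{\boldsymbol\theta}[N_{\tau,i}]\,d_i(\lambda_i)\ge\mathrm{kl}\big(\mathbb P_{\boldsymbol\theta}(E),\mathbb P_{\boldsymbol\lambda}(E)\big)\ge\mathbb P_{\boldsymbol\theta}(E)\log\frac1{\mathbb P_{\boldsymbol\lambda}(E)}-\log2,\tag{4}$$
where $\mathrm{kl}$ is the Bernoulli divergence (Kaufmann et al., 2016, Lemma 1).

Take $E=\{\tau\le T/2,\ \hat I_\tau=1\}$, and let $\boldsymbol\lambda\in\Theta$ have a best arm other than $1$. By Assumptions 1 and 2, the realized cost is at least a positive constant times $T$ on $E^c$ under $\boldsymbol\theta$, and on $E$ under $\boldsymbol\lambda$. Uniform goodness gives $\mathbb P_{\boldsymbol\theta}(E)\to1$ and $\mathbb P_{\boldsymbol\lambda}(E)\le T^{-1+o(1)}$. The right side of (4) is therefore at least $(1-o(1))\log T$.

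Each $\boldsymbol\lambda^j$ is a limit of such instances. Given $\epsilon>0$, identity (3) and $C_i>0$ let us choose such instances $\tilde{\boldsymbol\lambda}^j$ with $\sum_jq_jd_i(\tilde\lambda_i^j)\le(1+\epsilon)C_i$ for all $i$. Adding their inequalities (4) with weights $q_j$ yields
$$(1+\epsilon)\,\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\ge(1-o(1))\,\kappa\log T.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

## 4. From limiting proportions to cost

From now on, sampling rules do not depend on $T$, and for the analysis we let them run past $\tau$. The $m$th pull of an arm returns the $m$th term of an i.i.d. sequence attached to that arm. We write $\psi_{t,i}$ for the conditional probability of $I_t=i$ given the past.

**Negligible errors.** Write $X_t=o_1(t)$ if for every $\epsilon>0$ there is an integrable random variable $W\geq0$ such that
$$|X_t|\le\epsilon t+W\qquad\text{for all }t.$$
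This is a form of the strong convergence used by Qin and Russo (2024). It is preserved by sums and constant multiples. If $X_m=o_1(m)$, then $X_{N_{t,i}}=o_1(t)$, because $N_{t,i}\le t$. If $X_t\le\epsilon t+o_1(t)$ for every $\epsilon>0$, then $X_t^+=o_1(t)$.

The likelihood $L$ of $m$ observations with sum $S$ satisfies
$$\log\frac{L(u)}{L(z)}=(\eta(u)-\eta(z))(S-mz)-m\,\mathrm{KL}(z,u).\tag{5}$$
For the first $m$ observations of arm $i$, let $S_i(m)$ be their sum and let $R_i(m)\triangleq\sup_u\log(L(u)/L(\theta_i))\ge0$. Put
$$\ell_{t,i}(u)\triangleq\log\frac{L_{t,i}(u)}{L_{t,i}(\theta_i)},\qquad R_{t,i}\triangleq\sup_u\ell_{t,i}(u)=R_i(N_{t,i}).$$

**Lemma 2** *We have $\mathbb P(R_i(m)>x)\le2e^{-x}$. The processes $R_i(m)$ and $S_i(m)-m\theta_i$ are $o_1(m)$, as is every martingale that starts at zero and has bounded increments.*

**Proof.** For $x\geq0$, the event $\{R_i(m)>x\}$ is the union over $u\ne\theta_i$ of the events $\{L(u)/L(\theta_i)>e^x\}$. Each has probability at most $e^{-x}$ by Markov's inequality. For $u>\theta_i$ they have the form $\{S_i(m)>\text{constant}\}$, so they are nested and their union has probability at most $e^{-x}$. The case $u<\theta_i$ is symmetric.

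For the second claim, $W=\xi^{-1}\sum_me^{\xi(|X_m|-\epsilon m)}$ bounds $|X_m|-\epsilon m$ for any $\xi>0$. It suffices to choose $\xi$ so that $W$ is integrable. For $R_i(m)$ take $\xi=1/2$, since the tail bound gives $\mathbb Ee^{R_i(m)/2}\le3$. In the other two cases, $\mathbb Ee^{\xi|X_m|}\le2e^{a\xi^2m}$ for a constant $a$ and all small $\xi$, by Taylor's theorem for $b$ and by Hoeffding's lemma respectively. Take $\xi$ small with $\xi<\epsilon/a$. ∎

Lemma 2 and (5) show that, under any sampling rule,
$$N_{t,i}=\sum_{s<t}\psi_{s,i}+o_1(t),\qquad R_{t,i}=o_1(t),\qquad\ell_{t,i}(u)=-N_{t,i}d_i(u)+o_1(t).\tag{6}$$
The last error is uniform over $u$ in any compact subset of $\mathcal M$.

**Lemma 3** *Under any sampling rule, for $j\ne1$,*
$$\sup_{u\le v}\{\ell_{t,1}(u)+\ell_{t,j}(v)\}\le-D_j(\boldsymbol N_t)+o_1(t).$$

**Proof.** The function $\ell_{t,i}$ is concave in the natural parameter and vanishes at $\theta_i$. So if $w$ lies between $\theta_i$ and $u$, then
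$$\ell_{t,i}(w)\ge\min\{0,\ell_{t,i}(u)\}\ge\ell_{t,i}(u)-R_{t,i}.$$
Given $u\le v$, let $w$ be the point of $[\theta_j,\theta_1]$ nearest to $u$. It lies between $\theta_1$ and $u$, and also between $\theta_j$ and $v$. Hence
$$\ell_{t,1}(u)+\ell_{t,j}(v)\le\ell_{t,1}(w)+\ell_{t,j}(w)+R_{t,1}+R_{t,j}.$$
Now apply (6) on $[\theta_j,\theta_1]$. ∎

**Proposition 1** *Suppose a sampling rule satisfies $\boldsymbol N_t=t\boldsymbol p+o_1(t)$ at $\boldsymbol\theta$, for a probability vector $\boldsymbol p$ with positive entries. Let $\Gamma\triangleq\min_{j\ne1}D_j(\boldsymbol p)>0$. Combined with the GLR rule, it has*
$$\mathrm{NCost}_{\boldsymbol\theta}\le\Gamma^{-1}\sum_iC_ip_i.$$
*The right side equals $\kappa$ when $\boldsymbol p=\boldsymbol p^*$.*

**Proof.** *Deployment.* If arm $j\ne1$ is deployed at time $t<T$, then $\gamma(t,T)<Z_{t,j,1}\le R_{t,1}+R_{t,j}$, because the true pair of means is feasible in the denominator of $Z_{t,j,1}$. For fixed $m$ and $m'$, the variables $R=R_1(m)$ and $R'=R_j(m')$ are independent. Lemma 2 gives, for $x\ge0$,
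$$\mathbb P(R+R'>x)\le2e^{-x}\,\mathbb Ee^{\min(R,x)}\le2(1+2x)e^{-x}.$$
By a union bound over $j$, $t$ and $1\le m,m'\le t$, a wrong arm is deployed with probability at most
$$K\sum_{t\ge1}t^2\,\frac{2(1+2\gamma(t,T))}{t^4\,T\log T}=O(1/T).$$
The expected deployment cost is therefore $O(1)$.

*Experimentation.* Lemma 3 gives $Z_{t,1,j}\ge D_j(\boldsymbol N_t)-o_1(t)\ge\Gamma t-o_1(t)$ for each $j\ne1$. Fix $\epsilon\in(0,\Gamma/2)$. There is a constant $c_\epsilon$ with
$$\gamma(t,T)\le(1+\epsilon)\log T+\epsilon t+c_\epsilon.\tag{7}$$
Since the rule has not stopped at time $\tau-1$,
$$(\Gamma-2\epsilon)(\tau-1)\le(1+\epsilon)\log T+W$$
for an integrable $W\ge0$ that does not depend on $T$. After enlarging $W$, we also have $N_{\tau,i}\le(p_i+\epsilon)\tau+W$. Take expectations, divide by $\log T$, and let $T\to\infty$ and then $\epsilon\to0$. This proves the bound.

Finally, multiplying (3) by $p_i^*$ and summing over $i$ gives $\sum_iC_ip_i^*=\sum_jq_jD_j(\boldsymbol p^*)=\kappa\Gamma$. ∎

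**Remark 1** The proof uses only (7) and the $O(1/T)$ error probability. Both theorems therefore hold with any nonnegative threshold that has these two properties at every instance.

**Proof of the upper bound in Theorem 1.** Fix $\boldsymbol\theta$, draw arms independently from the fixed vector $\boldsymbol p^*=\boldsymbol p^*(\boldsymbol\theta)$, and use the GLR rule. By (6), $\boldsymbol N_t=t\boldsymbol p^*+o_1(t)$ at every instance. Proposition 1 shows that this algorithm has cost $O(\log T)$ at every instance, so it is uniformly good. Its normalized cost at $\boldsymbol\theta$ is at most $\kappa$. Thus $\mathrm{NC}^*_{\boldsymbol\theta}=\kappa$.

For the additional claim about continuous costs, we use a plug-in rule in the manner of Garivier and Kaufmann (2016). In rounds $t=k^2$, pull arm $1+(k\bmod K)$. In other rounds draw from $\boldsymbol p^*(\hat{\boldsymbol\theta}_t)$, where $\hat{\boldsymbol\theta}_t$ is the vector of sample means. Draw uniformly if that vector is undefined or outside $\Theta$.

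Then $N_{t,i}\ge\sqrt t/K-1$. For each $\delta>0$, Chernoff's bound summed over the possible sample sizes gives $\mathbb P(\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|>\delta)=O(e^{-c\sqrt t})$ for some $c>0$. So the number of rounds with error above $\delta$ is integrable. Continuity of $\boldsymbol p^*$ on the open set $\Theta$ now gives $\sum_{s<t}\|\boldsymbol\psi_s-\boldsymbol p^*(\boldsymbol\theta)\|=o_1(t)$ at every instance. Apply (6) and Proposition 1. ∎

## 5. Top-two Thompson sampling

We first take a prior of type (P1). Ties then have posterior probability zero, and every $\alpha_{t,i}$ is positive. The definition of TTTS gives, for all $i$ and all $j\ne1$,
$$\psi_{t,i}\ge\beta\alpha_{t,i},\qquad|\psi_{t,1}-\beta|\le1-\alpha_{t,1},\qquad\psi_{t,j}\le(1-\alpha_{t,1})+\frac{\alpha_{t,j}}{1-\alpha_{t,1}}.\tag{8}$$
The last two inequalities follow by conditioning on whether the leader is arm $1$.

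**The leader.** Fix $\mu$ with $\max_{j\ne1}\theta_j<\mu<\theta_1$. Let $r_i(m)$ be the posterior odds, after $m$ observations of arm $i$, that $\vartheta_i$ and $\theta_i$ lie on opposite sides of $\mu$.

**Lemma 4** *For every arm $i$, $\sum_m\mathbb E[r_i(m)]<\infty$.*

**Proof.** Changing the sign of the observations if necessary, assume $\theta_i>\mu$. Fix $z\in(\mu,\theta_i)$ and write
$$r_i(m)=\frac{\int_{u\le\mu}L(u)/L(z)\,\pi_i(du)}{\int_{u>\mu}L(u)/L(z)\,\pi_i(du)}.$$
We bound the numerator in expectation and the denominator on every sample path.

Let $h=\eta(\theta_i)-\eta(z)>0$ and $\phi(u)=b(\eta(u)+h)-b(\eta(u))$ for $u\le z$. This is well defined because $\eta(u)<\eta(u)+h\le\eta(\theta_i)$. It is strictly increasing because $b$ is strictly convex. Set $2c=\phi(z)-\phi(\mu)>0$. For $u\le\mu$, integrating $f_uf_{\theta_i}/f_z$ gives
$$\mathbb E\big[L(u)/L(z)\big]=e^{m(\phi(u)-\phi(z))}\le e^{-2cm}.\tag{9}$$
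So the numerator has mean at most $e^{-2cm}$.

Choose $\delta>0$ so that $[z-\delta,z+\delta]\subset(\mu,\theta_i)$ and $\mathrm{KL}(z,\cdot)\le c$ on this interval. Whatever the data, the first term on the right of (5) is nonnegative on one of the two halves of the interval. The denominator is therefore at least $ae^{-cm}$, where $a>0$ is the smaller of the prior masses of the halves. Hence $\mathbb E[r_i(m)]\le e^{-cm}/a$. ∎

**Lemma 5** *Under TTTS, $\sum_{s<t}(1-\alpha_{s,1})=o_1(t)$.*

**Proof.** Write $r_{t,i}=r_i(N_{t,i})$. If arm $1$ is not best in a posterior draw, then either all coordinates are at most $\mu$, or some arm $j\ne1$ is best and has $\vartheta_j>\mu$. By posterior independence, the first event has probability
$$r_{t,1}\,\Pi_t\big(\vartheta_1>\mu\ge\max_{j\ne1}\vartheta_j\big)\le r_{t,1}\alpha_{t,1}.$$
For a given $j$, the second has probability at most $\min\{\alpha_{t,j},r_{t,j}\}\le\epsilon+\alpha_{t,j}r_{t,j}/\epsilon$, for any $\epsilon\in(0,1)$. With (8), this gives
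$$\sum_{s<t}(1-\alpha_{s,1})\le K\epsilon t+\frac1{\beta\epsilon}\sum_i\sum_{s\ge0}\psi_{s,i}r_{s,i}.$$
Each pull of arm $i$ occurs at a different value of $N_{s,i}$. Therefore
$$\mathbb E\sum_s\psi_{s,i}r_{s,i}=\mathbb E\sum_s\mathbf 1\{I_s=i\}\,r_i(N_{s,i})\le\sum_m\mathbb E[r_i(m)]<\infty.\qquad∎$$

**The challenger.** The posterior probability that arm $j$ beats arm $1$ is governed by the same evidence $D_j$ as the stopping rule.

**Lemma 6** *Under any sampling rule, $\log\Pi_t(\vartheta_1\le\vartheta_j)=-D_j(\boldsymbol N_t)+o_1(t)$ for $j\ne1$.*

**Proof.** The probability is $A_t/B_t$, where $B_t$ is the integral of $e^{\ell_{t,1}(u)+\ell_{t,j}(v)}$ against $\pi_1\otimes\pi_j$, and $A_t$ is the integral over $u\le v$. Lemma 3 gives $\log A_t\le-D_j(\boldsymbol N_t)+o_1(t)$. Also $\log B_t\le R_{t,1}+R_{t,j}=o_1(t)$.

For matching lower bounds, consider the boxes $(w-\delta,w)\times(w',w'+\delta)$ with $w,w'\in[\theta_j,\theta_1]$. Given $\epsilon>0$, choose $\delta$ so that all the boxes lie in a compact subset of $\mathcal M^2$, and $d_1$ and $d_j$ vary by at most $\epsilon$ along their sides. The prior mass of a box is positive and continuous in $(w,w')$, so it is bounded away from zero. By (6), the logarithm of the integral over a box is at least
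$$-N_{t,1}d_1(w)-N_{t,j}d_j(w')-\epsilon t-o_1(t),$$
uniformly in $(w,w')$. For $B_t$, take $(w,w')=(\theta_1,\theta_j)$. For $A_t$, take $w=w'$ to be a minimizer in $D_j(\boldsymbol N_t)$. ∎

**Proposition 2** *Under TTTS with any $\beta\in(0,1)$ and any $\boldsymbol\theta\in\Theta$, $\boldsymbol N_t=t\boldsymbol p^\beta+o_1(t)$.*

**Proof.** Write $\boldsymbol p=\boldsymbol p^\beta$, and let $\Gamma$ be the common value of the $D_j(\boldsymbol p)$. By (6), (8) and Lemma 5,
$$N_{t,1}=\beta t+o_1(t).$$
The differences $N_{t,i}-p_it$ sum to zero. So in each round some $k\ne1$ has $N_{t,k}\le p_kt+|N_{t,1}-\beta t|$, and hence $\min_{k\ne1}D_k(\boldsymbol N_t)\le\Gamma t+o_1(t)$. Lemma 6 yields
$$1-\alpha_{t,1}\ge\max_{k\ne1}\Pi_t(\vartheta_1\le\vartheta_k)\ge e^{-\Gamma t-o_1(t)}.$$

Fix $j\ne1$ and $\epsilon>0$. Call $t$ an *excess round* if $N_{t,j}>(p_j+\epsilon)t$, a condition known before the round is played. Raising $p_j$ by $\epsilon$ raises $D_j(\boldsymbol p)$ by some amount $2c>0$. So in excess rounds Lemma 6 gives
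$$\alpha_{t,j}\le\Pi_t(\vartheta_1\le\vartheta_j)\le e^{-(\Gamma+2c)t+o_1(t)}.$$
Consequently there is an integrable $W\ge0$ such that, in every excess round,
$$\frac{\alpha_{t,j}}{1-\alpha_{t,1}}\le\min\{1,e^{W-ct}\}.$$

The right side sums over all $t$ to at most $1+(W+1)/c$. By (8) and Lemma 5, the sum of $\psi_{s,j}$ over excess rounds $s<t$ is $o_1(t)$. The number of pulls of arm $j$ in those rounds differs from this sum by a martingale with bounded increments, so it too is $o_1(t)$.

The other pulls of arm $j$ before time $t$ occur at distinct values of $N_{s,j}$ in $[0,(p_j+\epsilon)t]$. Thus
$$N_{t,j}\le(p_j+\epsilon)t+1+o_1(t).$$
Since $\epsilon$ is arbitrary, $(N_{t,i}-p_it)^+=o_1(t)$ for every arm. The differences sum to zero, so their negative parts are $o_1(t)$ as well. ∎

**The other priors.** Proposition 2 uses the prior only through Lemmas 5 and 6, so it suffices to check those.

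Under (P2), there is a constant $M$ such that every posterior probability is within a factor $M$ of its value under the product prior. Lemma 6 is unaffected. The proof of Lemma 5 holds with $M^2r_i$ in place of the product-prior odds $r_i$.

Under (P3), the first $K$ rounds contribute only constants to the counts, and Lemma 4 is needed only for $m\ge1$. Here $\phi(u)-\phi(z)=h(u-z)$, so the expectation in (9) integrates over $u\le\mu$ to $e^{-2cm}/(mh)$. The rest of the proofs of Lemmas 4 and 5 is unchanged.

For Lemma 6 under (P3), let $\sigma^2$ be the variance, and set
$$s_t^2=\sigma^2\big(N_{t,1}^{-1}+N_{t,j}^{-1}\big),\qquad V_t=(\hat\theta_{t,1}-\hat\theta_{t,j})/s_t,\qquad R_t=R_{t,1}+R_{t,j}.$$
Then $\Pi_t(\vartheta_1\le\vartheta_j)=\Phi(-V_t)$, with $\Phi$ the standard normal distribution function, and $\sqrt{2D_j(\boldsymbol N_t)}=(\theta_1-\theta_j)/s_t=O(\sqrt t)$. Since $R_{t,i}=N_{t,i}(\hat\theta_{t,i}-\theta_i)^2/(2\sigma^2)$, the Cauchy–Schwarz inequality gives
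$$\big|V_t-\sqrt{2D_j(\boldsymbol N_t)}\big|\le\sqrt{2R_t}.$$
Because $\log\Phi(-v)=-(v^+)^2/2+O(1+v^+)$, the error in Lemma 6 is $O(\sqrt t+\sqrt{tR_t}+R_t)$. This is $o_1(t)$, as $\sqrt{tR_t}\le\epsilon t+R_t/\epsilon$ for every $\epsilon>0$.

**Proof of Theorem 2.** Proposition 2 gives the almost sure convergence. Together with Proposition 1, it shows that TTTS with any fixed $\beta$ has cost $O(\log T)$ at every instance, so it is uniformly good. If $\beta=p_1^*(\boldsymbol\theta)$, then $\boldsymbol p^\beta=\boldsymbol p^*$, and Proposition 1 gives $\mathrm{NCost}_{\boldsymbol\theta}(\mathtt{TTTS})\le\kappa$. Theorem 1 gives the reverse inequality. ∎
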